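# ALMOST EVERY GRADIENT TRAJECTORY OF A POLYNOMIAL BOUNDED FROM BELOW AVOIDS SADDLES AT INFINITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a polynomial bounded from below on $\mathbb R^n$. We prove that almost every trajectory $x(t)$ of $-\operatorname{grad} f$, bounded or not, is a Palais–Smale curve along which all eigenvalues of the Hessian exceed $-1/(2t)$ for large $t$. The exceptional initial points have Hausdorff dimension at most $n-1$, and the constant $1/2$ is optimal for $n\ge3$. For $n=2$ the Hessian is eventually positive definite along almost every unbounded trajectory. The proofs use the recent non-oscillation theorem for convergent trajectories of semi-algebraic functions. Saddle avoidance at infinity fails for real analytic functions.

*Key words and phrases.* Polynomial functions, Ekeland's variational principle, Palais–Smale sequences, the second order condition, gradient trajectories, Hardy fields.

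## 1. Introduction

Let $f$ be a $C^2$-function bounded from below on $\mathbb R^n$, with gradient $f'$, Hessian $f''$ and infimum $f^*$. Ekeland's principle [5] provides a minimizing sequence $\{v_j\}$ with $f'(v_j)\to0$. By the principle of Borwein and Preiss [1], one may also require the second order condition

$$\liminf_j\,\langle f''(v_j)\omega,\omega\rangle\ge0\quad\text{for all }\omega\in\mathbb R^n.\tag{1.1}$$

Both are existence statements. For a polynomial that does not attain its infimum, Nguyen Thi Thao [16] located such sequences on a half-branch of the tangency curve. For $n=2$, the same paper finds them on a polar curve along which $f''$ is positive semidefinite.

In practice one does not compute these curves but follows the gradient, and it is natural to ask whether the gradient flow finds such sequences by itself. For convergent trajectories the stable manifold theorem answers this: almost none of them converges to a critical point whose Hessian has a negative eigenvalue (see [11, 14] for gradient descent). That theorem does not apply to trajectories going to infinity, which must occur when the infimum is not attained. Earlier work studies the limit directions of such trajectories [4, 6], or assumes that there are none [7]. The difficulty is real: an analytic function can have a saddle at infinity that attracts an open set (Remark 5.3).

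In this paper we answer the question for all polynomials bounded from below. Every trajectory has a growth exponent $\beta=\lim\log(1+\|x(t)\|)/\log t\in[0,\frac12)$. If $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $f''(x(t))$, we show that the trajectories with

$$\lim_{t\to\infty}t\lambda_k(t)<-\beta$$

start in a set of Hausdorff dimension at most $n-k$ (Theorem 3.1). Both the threshold and the dimension are sharp. No coercivity, nondegeneracy or global Lipschitz condition is assumed. In particular, almost every trajectory that starts with $f$ close enough to $f^*$ yields Palais–Smale minimizing sequences satisfying (1.1). For two variables we obtain exact positivity along almost every unbounded trajectory (Theorem 4.1).

Our results depend on the non-oscillation theorem of the recent preprint [18], which we quote as Theorem 2.2. That theorem controls one trajectory at a time, whereas we must compare different trajectories. They run in thin curved valleys where the Hessian has eigenvalues of many orders of magnitude. We embed space into a weighted space of jets, where the quasi-convex decomposition of [8, 10] turns estimates for tangent vectors into estimates for chords. We then use invariant cones, and weigh the number of orbit segments against their size, as in [13].

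## 2. Gradient trajectories

Except in Remark 5.3, $f:\mathbb R^n\to\mathbb R$ is a polynomial bounded from below, and $x(t)=\varphi_t(x_0)$ is the solution of $\dot x=-f'(x)$, $x(0)=x_0$. Since $\int_0^t\|\dot x\|^2\le f(x_0)-f^*$, we have

$$\|x(t)-x_0\|\le\sqrt{t\,(f(x_0)-f^*)}.\tag{2.1}$$

Hence $\varphi_t$ is defined for all $t\ge0$ and is a diffeomorphism onto an open set. We write $c=\lim f(x(t))$. By Łojasiewicz's theorem [12], either $x(t)$ converges or $\|x(t)\|\to\infty$.

**Definition 2.1.** A curve $y:[t_0,\infty)\to\mathbb R^n$ is *non-oscillating* if, for every semi-algebraic set $A$, either $y(t)\in A$ for all large $t$ or $y(t)\notin A$ for all large $t$.

Non-oscillation was proved for analytic potentials in [17] and for definable potentials in [18]. We need only the following special case.

**Theorem 2.2** ([18]). *Let $g:\mathbb R^n\to\mathbb R$ be a semi-algebraic $C^2$-function. Every convergent trajectory of $-g'$ is non-oscillating.*

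For completeness we deduce from it the case of unbounded trajectories.

**Lemma 2.3.** *If $x(t)$ is unbounded, then $f(x(t))-c=O(\|x(t)\|^{-K})$ for some $K>0$.*

*Proof.* There is $K>0$ such that $\|x\|\|f'(x)\|\ge K(f(x)-c)$ whenever $\|x\|$ is large and $f(x)-c>0$ is small (cf. [2]). Otherwise curve selection gives a semi-algebraic curve $\gamma(r)$ with $\|\gamma(r)\|=r\to\infty$, along which $0<f-c\to0$ and $r\|f'\|/(f-c)\to0$. But $f(\gamma(r))-c\sim br^{-a}$ with $a,b>0$, and $\|\gamma'(r)\|\to1$. Differentiating gives $r\|f'\|\ge(a+o(1))(f-c)$, a contradiction.

Put $s(t)=\|x_0\|+\int_0^t\|\dot x\|\ge\|x(t)\|$. For large $t$,

$$\frac d{dt}\log(f(x(t))-c)\le-K\frac{\|\dot x\|}{\|x\|}\le-K\frac{\dot s}{s}.$$

Hence $f(x(t))-c=O(s^{-K})$. □

**Proposition 2.4.** *Every trajectory of $-f'$ is non-oscillating.*

*Proof.* By Theorem 2.2 we may assume that $\|x(t)\|\to\infty$. Put $y(t)=x(t)/\|x(t)\|^2$ and $h(y)=f(y/\|y\|^2)-c$. Inversion is conformal, so $\dot y=-\|y\|^4h'(y)$. By Lemma 2.3 there is an integer $j\geq1$ with $h(y(t))^j/\|y(t)\|^2\to0$.

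Let $\chi$ be a semi-algebraic $C^2$-function equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Define

$$g(y)=\chi\big(h(y)^j/\|y\|^2\big)\,h(y)^M,\qquad g(0)=0.$$

Near $0$, the function $g$ and its derivatives of order at most two are $O(|h|^{M-2}\|y\|^{-N})$, with $N$ independent of $M$, and they vanish unless $|h|^j\le\|y\|^2$. Thus, for a large integer $M$, the function $g$ is $C^2$ on $\mathbb R^n$ and $g'(0)=0$.

For large $t$ we have $g'=Mh^{M-1}h'$ at $y(t)$, and $h(y(t))>0$. So $y(t)$ is a reparametrized trajectory of $-g'$ converging to $0$. Theorem 2.2 applies, and inversion preserves semi-algebraic sets. □

Consequently the germs at $+\infty$ of the functions $P(x(t))$, with $P$ a polynomial, generate a *Hardy field*, that is, a field of germs closed under differentiation. Adjoining $t$ and taking the real closure gives a real closed Hardy field $\mathcal H$ [15], which depends on the trajectory. We use the following standard facts.

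- **(H1)** Every $h\in\mathcal H$ is eventually monotone, and so has a limit in $[-\infty,+\infty]$.
- **(H2)** If $h\in\mathcal H$ is bounded, then $h^{(l)}=o(t^{-l})$ for $l\ge1$.
- **(H3)** If $h\in\mathcal H$ and $|h|$ lies between two powers of $t$, then $t\dot h/h$ tends to the finite number $\lim\log|h|/\log t$, and $h^{(l)}=O(t^{-l}|h|)$.

By the spectral theorem over $\mathcal H$, the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $f''(x(t))$ lie in $\mathcal H$, and there is an orthonormal basis of corresponding eigenvectors $e_i\in\mathcal H^n$. Put

$$\ell_i=\lim_{t\to\infty}t\lambda_i(t)\in[-\infty,+\infty],\qquad\beta=\lim_{t\to\infty}\frac{\log(1+\|x(t)\|)}{\log t}.$$

Let $K(f)$ be the set of limits of $f(v_j)$ over sequences with $(1+\|v_j\|)\|f'(v_j)\|\to0$. This set is finite [9].

**Proposition 2.5.** (i) *Along every trajectory, $(1+\|x\|)\|f'(x)\|\to0$. In particular $c\in K(f)$.*

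(ii) *If the trajectory is bounded, then $\beta=0$. If it is unbounded, then $0<\beta<\frac12$ and*

$$\frac{t\|f'(x)\|}{\|x\|}\to\beta,\qquad\|f'(x)\|=t^{\beta-1+o(1)},\qquad f(x)-c=t^{2\beta-1+o(1)}.$$

*Proof.* (i) The germ $\|\dot x\|^2$ is integrable, so $t\|\dot x\|^2\to0$ by (H1). Now use (2.1).

(ii) Suppose that $r=\|x\|\to\infty$. By (H3) and (2.1), $t\dot r/r\to\beta\in[0,\frac12]$. The derivative of $x/r$ is absolutely integrable and $\dot r/r$ is not, so their ratio tends to $0$. Hence $\|\dot x\|\sim\dot r$. Also $\dot r=t^{\beta-1+o(1)}$; when $\beta=0$, the lower bound follows from (H1) because $\dot r$ is not integrable.

Integrating $\|\dot x\|^2$ over $[t,2t]$ gives $f(x)-c\ge t^{2\beta-1+o(1)}$, so $\beta<\frac12$ by Lemma 2.3. Integrating over $[t,\infty)$ then gives the formula for $f(x)-c$.

It remains to exclude $\beta=0$. The Łojasiewicz gradient inequality holds near every point of $f^{-1}(c)$ with one rational exponent $\rho<1$ [3]. Let $\epsilon(r)$ be the supremum of the $\epsilon\in(0,1]$ such that $\|f'\|\ge\epsilon(f-c)^\rho$ on $\{\|x\|\le r,\ 0<f-c<\epsilon\}$. This function is positive and semi-algebraic, so $\epsilon(r)>r^{-N}$ for some $N$ and all large $r$. If $\beta=0$, we obtain $t^{-1+o(1)}\ge t^{-\rho+o(1)}$, which is absurd. □

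Finally, we recall the quasi-convex decomposition with parameters.

**Lemma 2.6** ([8, 10]). *For each $N$ there is a constant $L(N)$ with the following property. Every semi-algebraic set $Z\subset\mathbb R^l\times\mathbb R^N$ is a finite union of semi-algebraic sets $Z^\alpha$ such that any two points $\xi,\xi'$ of a fibre $Z^\alpha_m\subset\mathbb R^N$ are joined in $Z^\alpha_m$ by a piecewise $C^1$ arc of length at most $L(N)\|\xi-\xi'\|$.*

We put $L=\max_{N\le n^2}L(N)$.

## 3. Polynomial functions on $\mathbb R^n$

**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R$ be a polynomial bounded from below, and let $1\le k\le n$. Then*

$$\Sigma_k=\{x_0\in\mathbb R^n:\ \ell_k(x_0)<-\beta(x_0)\}$$

*has Hausdorff dimension at most $n-k$.*

We first set up the space of jets. Define polynomial maps $X_j:\mathbb R^n\to\mathbb R^n$ by $X_0(x)=x$ and $X_{j+1}=-DX_j\cdot f'$. Along every trajectory, $x^{(j)}=X_j(x)$. For every solution of the linearized equation

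$$\dot w=-f''(x(t))w\tag{3.1}$$

we have $w^{(j)}=DX_j(x)w$.

Let $0\le p\le n-1$ and $0<\delta<1$. A *$(p,\delta)$-model* consists of symmetric $n\times n$ matrices $S_0,\dots,S_p$ and orthogon $S_q$-invariant splittings $\mathbb R^n=E_q^-\oplus E_q^+$ such that

$$S_0\le-1\ \text{on }E_0^-,\qquad S_0\ge-1+\delta\ \text{on }E_0^+,$$

$$S_q\le-\delta\ \text{on }E_q^-,\qquad S_q\ge\delta\ \text{on }E_q^+\qquad(q\ge1).$$

For $z=(z_0,\dots,z_p)\in(\mathbb R^n)^{p+1}$, write $z_q=z_q^-+z_q^+$ and $|z|_\pm=\max_q\|z_q^\pm\|$.

Given positive *weights* $m=(m_0,\dots,m_p)$, put $B_0=1$ and

$$\nu_q=m_q^{2/3}m_{q+1}^{1/3},\qquad B_{2q+1}=\nu_qB_{2q},\qquad B_{2q+2}=\nu_q^2B_{2q}\qquad(0\le q<p).$$

Define $\Phi^m,\Psi^m:\mathbb R^n\to(\mathbb R^n)^{p+1}$ by

$$\Phi^m_q=\frac{X_{2q}}{B_{2q}},\qquad\Psi^m_q=\frac{X_{2q+1}}{m_qB_{2q}}+S_q\Phi^m_q\qquad(0\le q\le p).$$

Since $\Phi^m_0(x)=x$, the map $\Phi^m$ is an embedding. The map $\Psi^m$ measures how far the flow is from the linear system $\dot z_q=-m_qS_qz_q$.

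**Claim 3.2.** *Let $x_0\in\Sigma_k$. There are a $(p,\delta)$-model with $\delta$ rational and positive germs $\mu_0=-\lambda_k,\mu_1,\dots,\mu_p\in\mathcal H$, each between two powers of $t$ and with $\mu_q=o(\mu_{q+1})$, such that the following hold for $m=\mu(t)$ as $t\to\infty$:*

(a) *$\|D\Psi^m(x(t))\omega\|=o(\|D\Phi^m(x(t))\omega\|)$, uniformly in $\omega\in\mathbb R^n$;*

(b) *there are $k$-dimensional subspaces $F_t\subset\mathbb R^n$ such that $|D\Phi^m(x(t))\omega|_+=o(|D\Phi^m(x(t))\omega|_-)$, uniformly in $\omega\in F_t$;*

(c) *$\|\Phi^m(x(t))\|=O(1+\|x(t)\|)$.*

*Proof.* Since $\ell_k<0$, we have $1/t=O(\mu_0)$. Let $I_0=\{i:\lambda_i=O(\mu_0)\}$. Group the other indices into classes $I_1,\dots,I_p$ according to the order of growth of $|\lambda_i|$, in increasing order. Let $\mu_q=|\lambda_i|$ for one $i\in I_q$. By (2.1), all $\mu_q$ lie between two powers of $t$. Note that $\mu_q=o(\nu_q)$ and $\nu_q=o(\mu_{q+1})$.

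Let $\bar e_i=\lim e_i$, and let $E_q$ be the span of the $\bar e_i$ with $i\in I_q$. Define

$$S_q\bar e_i=\lim(\lambda_i/\mu_q)\,\bar e_i\quad(i\in I_q),\qquad S_q=\mathrm{Id}\ \text{on }E_q^\perp.$$

For $q\ge1$ the matrix $S_q$ is invertible, and we let $E_q^-$ be its negative eigenspace. Let $E_0^-$ be the sum of the eigenspaces of $S_0$ with eigenvalues at most $-1$. For small $\delta$ this is a model. We have $E_q^-\subset E_q$, and $\sum_q\dim E_q^-\ge k$ because $\lambda_i\le-\mu_0$ for $i\le k$.

Let $w$ be a nonzero solution of (3.1), and put

$$w_i^j=\langle e_i,w^{(j)}\rangle,\qquad\mathcal N=\max_{0\le j\le2p}\|w^{(j)}\|/B_j.$$

All estimates below are uniform in $w$. They come from differentiating the identity

$$\langle e_i,\dot w\rangle=-\lambda_i\langle e_i,w\rangle\tag{3.2}$$

and using (H2), (H3), $1/t=O(\mu_0)$ and $\mu_0B_{j-1}=o(B_j)$.

Let $i\in I_r$ with $r\ge1$. For $l\ge1$ we have $(e_i/\lambda_i)^{(l)}=O(t^{-l}/\mu_r)$ and $e_i^{(l)}=o(t^{-l})$. Dividing (3.2) by $\lambda_i$ and differentiating $j$ times, we get

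$$w_i^{j+1}/\lambda_i+w_i^j=O(\mu_0B_j\mathcal N/\mu_r)+o(\mu_0B_{j-1}\mathcal N)\qquad(1\le j\le2p).\tag{3.3}$$

For $j=0$ the left side vanishes. If $i\in I_0$, we differentiate (3.2) directly, using $(\lambda_ie_i)^{(l)}=O(\mu_0t^{-l})$. In both cases we find, for $i\in I_r$,

$$w_i^{j+1}=O(\mu_rB_j\mathcal N)\qquad(0\le j\le2p).\tag{3.4}$$

Solving (3.3) for $w_i^j$ instead gives

$$w_i^j=O(B_{j+1}\mathcal N/\mu_r)+o(\mu_0B_{j-1}\mathcal N)\qquad(0\le j<2r),\tag{3.5}$$

where the last term is absent if $j=0$.

If $2r<j\le2p$, then $B_j/B_{j-1}\ge\nu_r$. If $j<2r$, then $B_{j+1}/B_j\le\nu_{r-1}$. Therefore (3.4) and (3.5) imply

$$w_i^j=o(B_j\mathcal N)\qquad(i\in I_r,\ 0\le j\le2p,\ j\ne2r).\tag{3.6}$$

In particular, for large $t$ the maximum defining $\mathcal N$ is attained at an even $j$, so $\mathcal N$ is comparable to $\|D\Phi^mw\|$. Moreover, $w^{(2q)}/B_{2q}$ is at distance $o(\mathcal N)$ from $E_q$.

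(a) We estimate the components of $w^{(2q+1)}$.

- If $i\in I_q$, then $w_i^{2q+1}=-\lambda_iw_i^{2q}+o(\mu_qB_{2q}\mathcal N)$. This is (3.2) for $q=0$ and follows from (3.3) for $q\ge1$.
- If $i\in I_r$ with $r<q$, then $w_i^{2q+1}=o(\mu_qB_{2q}\mathcal N)$ by (3.4).
- If $i\in I_r$ with $r>q$, the same bound follows from (3.5), because $\nu_q^2/\mu_{q+1}=o(\mu_q)$.

Together with (3.6), these give $w^{(2q+1)}=-\mu_qS_qw^{(2q)}+o(\mu_qB_{2q}\mathcal N)$. Since $w(t)$ can be any nonzero vector, (a) follows.

(b) The $n$-dimensional space $D\Phi^m(x(t))\mathbb R^n$ converges to $E_0\times\dots\times E_p$, because its unit vectors approach this space and the dimensions agree. The limit contains $E_0^-\times\dots\times E_p^-$, which has dimension at least $k$.

(c) By (H2) and (H3), $x^{(j)}=O(t^{-j}(1+\|x\|))$. Also $t^{-j}=O(B_j)$. □

The next claim passes from tangent vectors to chords.

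**Claim 3.3.** *Fix a model and $\eta>0$. The set*

$$U=\{(m,x):\ \|D\Psi^m(x)\omega\|\le\eta\|D\Phi^m(x)\omega\|\ \text{for all }\omega\}$$

*is a finite union of semi-algebraic sets $U^\alpha$ such that, whenever $(m,x)$ and $(m,\tilde x)$ lie in the same $U^\alpha$,*

$$\|\Psi^m(x)-\Psi^m(\tilde x)\|\le L\eta\,\|\Phi^m(x)-\Phi^m(\tilde x)\|.$$

*Proof.* Apply Lemma 2.6 to $\{(m,\Phi^m(x)):(m,x)\in U\}$ and pull the pieces back to $U$. An arc in a fibre has the form $\Phi^m\circ\gamma$, where $\gamma$ is its component in the first factor $\mathbb R^n$. By the definition of $U$, the length of $\Psi^m\circ\gamma$ is at most $\eta$ times that of $\Phi^m\circ\gamma$. □

*Proof of Theorem 3.1.* Fix $s>0$. In three steps we cover $\Sigma_k$ by countably many sets of dimension at most $n-k+s$.

**Step 1.** *We attach to each $x_0\in\Sigma_k$ a weight function $m(t)$ and data from a countable set.*

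For each $p$ and each rational $\delta$, fix a countable dense set of $(p,\delta)$-models. For each of these models and each rational $\theta>0$, fix sets $U^\alpha$ as in Claim 3.3, with $\eta=\theta/(L\sqrt{2n})$.

Let $x_0\in\Sigma_k$, and take $p,\delta,\mu,F_t$ from Claim 3.2. Choose rational numbers $a,b,\theta$ with

$$0<\theta\le\delta/4,\qquad\beta<a<b<-(1-\theta)\ell_k.$$

Write $u\mu=(u_0\mu_0,\dots,u_p\mu_p)$. By Claim 3.2, there are a model in our countable set and a neighbourhood $Q$ of $(1,\dots,1)$ such that, for all large $t$ and all $u\in Q$, the weights $m=u\mu(t)$ satisfy $(m,x(t))\in U$, $(1-\theta)m_0\ge b/t$, and

$$|D\Phi^m(x(t))\omega|_+<|D\Phi^m(x(t))\omega|_-\qquad(\omega\in F_t\setminus\{0\}).\tag{3.7}$$

The sets $U^\alpha$ are defined by sign conditions on finitely many polynomials in $(m,x)$. Substituting $(u\mu(t),x(t))$ turns these into polynomials in $u$ with coefficients in $\mathcal H$. Each nonzero one, divided by the largest absolute value of its coefficients, converges to a nonzero real polynomial. Choose an interior point $u^0$ of $Q$ at which none of these limits vanishes. Then all the signs are constant for $u$ in a fixed neighbourhood of $u^0$ and $t$ large.

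Put $m(t)=u^0\mu(t)$. By the preceding paragraph and Claim 3.2(c), there are $\alpha$ and a rational $\kappa>0$ such that for large $t$:

- **(A)** If $|\log m_q'-\log m_q(t)|\le\kappa$ for all $q$, then $(m',x(t))\in U^\alpha$ and $\|\Phi^{m'}(x(t))\|\le t^a$.

From now on the $B_j$ are formed from $m(t)$. By (H3), $\dot B_j/B_j=O(1/t)$. So for large $t$:

- **(B)** $(1-\theta)m_0\ge b/t$, and for $q\ge1$ we have $\delta m_q\ge2m_0$ and $|\dot B_{2q}/B_{2q}|\le\theta m_q$.

Next choose a rational $\epsilon>0$ with $5n\epsilon/\kappa\le s(b-a)$. By (H3), there are rational numbers $\sigma_q$ such that for large $t$:

- **(C)** $m$ is $C^1$ and $|t\dot m_q/m_q-\sigma_q|\le\epsilon$ for all $q$.

Fix an integer $t_0\geq1$ from which on (3.7), (A), (B) and (C) hold. By (3.7) at $t_0$ and continuity, there are a ball $V\ni x(t_0)$, a compact box $W\ni m(t_0)$ of positive weights, a $k$-dimensional subspace $F$ and a number $\gamma>0$, all defined over $\mathbb Q$, with the following property. Here $\pi$ is the orthogonal projection onto $F^\perp$.

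- **(D)** If $m'\in W$, and $\xi\ne\tilde\xi$ in $V$ satisfy $\|\pi(\xi-\tilde\xi)\|\le\gamma\|\xi-\tilde\xi\|$, then $z=\Phi^{m'}(\xi)-\Phi^{m'}(\tilde\xi)$ satisfies $|z|_+<|z|_-$.

The *data* of $x_0$ are $p,\delta$, the model, and $a,b,\theta,\alpha,\kappa,\epsilon,\sigma,t_0,V,W,F,\gamma$. They range over a countable set. Let $P\subset\Sigma_k$ be the set of points with given data. The weight function still depends on the point of $P$.

**Step 2.** *Trajectories with close weights separate.*

Let $x,\tilde x$ start in $P$, with weights $m,\tilde m$. Let $T>t_0$, and suppose that

$$|\log m_q(t)-\log\tilde m_q(t)|\le\kappa\qquad(0\le q\le p,\ \ t_0\le t\le T).\tag{3.8}$$

Put $\xi=x(t_0)$, $\tilde\xi=\tilde x(t_0)$ and $d_T=2\sqrt{2n}\,t_0^bT^{a-b}$. We show that

$$\|\pi(\xi-\tilde\xi)\|\le\gamma\|\xi-\tilde\xi\|\quad\Longrightarrow\quad\|\xi-\tilde\xi\|\le d_T.\tag{3.9}$$

We may assume $\xi\ne\tilde\xi$. Using the weights $m(t)$ for both trajectories, put

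$$z=\Phi^m(x)-\Phi^m(\tilde x),\qquad\rho=\Psi^m(x)-\Psi^m(\tilde x).$$

Then

$$\dot z_q=-m_qS_qz_q+m_q\rho_q-(\dot B_{2q}/B_{2q})z_q.$$

By (A) and (3.8), both $(m,x)$ and $(m,\tilde x)$ lie in $U^\alpha$. So whenever $|z|_+\le|z|_-$, Claim 3.3 gives $\|\rho\|\le L\eta\|z\|\le\theta|z|_-$. At such a time, (B) gives the following bounds for the components whose norm equals $|z|_-$.

- If $\|z_0^-\|=|z|_-$, then $\frac d{dt}\|z_0^-\|\ge(1-\theta)m_0|z|_-$.
- If $\|z_q^-\|=|z|_-$ and $q\ge1$, then $\frac d{dt}\|z_q^-\|\ge(\delta-2\theta)m_q|z|_-\ge m_0|z|_-$.
- If $\|z_0^+\|=|z|_-$, then $\frac d{dt}\|z_0^+\|\le(1-\delta+\theta)m_0|z|_-<(1-\theta)m_0|z|_-$.
- If $\|z_q^+\|=|z|_-$ and $q\ge1$, then $\frac d{dt}\|z_q^+\|\le-(\delta-2\theta)m_q|z|_-<0$.

By (D), $|z|_--|z|_+$ is positive at $t_0$. At a first zero its left derivative would be positive, which is impossible. So it stays positive on $[t_0,T]$, and the one-sided derivatives of $|z|_-$ are at least $(b/t)|z|_-$. Using (A) again,

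$$2T^a\ge|z(T)|_-\ge(T/t_0)^b|z(t_0)|_-\ge(T/t_0)^b\,\frac{\|\xi-\tilde\xi\|}{\sqrt{2n}}.$$

This proves (3.9).

**Step 3.** *There are few weight functions.*

By (C), the function $g_q(\tau)=\log m_q(e^\tau)-\sigma_q\tau$ is $\epsilon$-Lipschitz for $\tau\ge\log t_0$. Sample it on $[\log t_0,\log T]$, starting at $\log t_0$, with step $\kappa/(4\epsilon)$, and record the integers $\lfloor4g_q/\kappa\rfloor$.

The first record takes boundedly many values because $m(t_0)\in W$, and consecutive records differ by at most $1$. Since $p+1\le n$ and $4\log3<5$, the records divide $P$ into $O(T^{5n\epsilon/\kappa})=O(d_T^{-s})$ classes. Two trajectories in the same class satisfy (3.8).

Cover $\pi(V)$ by $O(d_T^{-(n-k)})$ sets of diameter at most $\gamma d_T$. If two trajectories are in the same class and $\pi(\xi),\pi(\tilde\xi)$ lie in one of these sets, then $\|\xi-\tilde\xi\|>d_T$ would contradict (3.9). Hence $\varphi_{t_0}(P)$ is covered by $O(d_T^{-(n-k+s)})$ sets of diameter at most $d_T$.

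Since $d_T\to0$ as $T\to\infty$, and $\varphi_{t_0}$ is a diffeomorphism onto its image, $\dim P\le n-k+s$. As $s$ was arbitrary, the theorem follows. □

**Corollary 3.4.** *Let $f$ be a polynomial bounded from below on $\mathbb R^n$. For all $x_0$ outside a set of Hausdorff dimension at most $n-1$:*

(i) *$\lim t\lambda_1(t)\ge-\beta>-\frac12$. In particular, for large $t$,*

$$\langle f''(x(t))\omega,\omega\rangle\ge-\frac{\|\omega\|^2}{2t}\qquad\text{for all }\omega\in\mathbb R^n.$$

(ii) *If the trajectory is unbounded, then $\lambda_1(t)\ge-(1+o(1))\,\|f'(x(t))\|/\|x(t)\|$.*

(iii) *$\|D\varphi_t(x_0)\|\le t^{\beta+o(1)}$.*

*Proof.* Parts (i) and (ii) follow from Theorem 3.1 with $k=1$ and Proposition 2.5. Part (iii) follows from (i), since (3.1) gives $\|D\varphi_t(x_0)\|\le\exp(-\int_0^t\lambda_1)$. □

**Corollary 3.5.** *Let $f$ be a polynomial bounded from below on $\mathbb R^n$.*

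(i) *There is $\epsilon>0$ such that, for almost every $x_0$ with $f(x_0)<f^*+\epsilon$ and every sequence $t_j\to\infty$, the points $x(t_j)$ form a Palais–Smale minimizing sequence satisfying (1.1).*

(ii) *Suppose that every sequence with $f(v_j)$ bounded, $f'(v_j)\to0$ and (1.1) is minimizing. Then $f(x(t))\to f^*$ for almost every $x_0\in\mathbb R^n$.*

*Proof.* For (i), choose $\epsilon$ such that $(f^*,f^*+\epsilon)$ does not meet $K(f)$. Both assertions now follow from Proposition 2.5(i) and Corollary 3.4(i). □

**Remark 3.6.** The bound $-\|f'\|/\|x\|$ appears in [16, Claim 3.7] for directions tangent to spheres, at points that minimize $f$ on those spheres. By Corollary 3.4(ii), almost every unbounded trajectory satisfies it asymptotically in all directions, whether or not it is minimizing.

## 4. Polynomial functions on $\mathbb R^2$

In the plane the error term disappears. The following result is the counterpart of [16, Theorem 4.5] for the gradient flow.

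**Theorem 4.1.** *Let $f:\mathbb R^2\to\mathbb R$ be a polynomial of degree $d\ge2$ bounded from below. For almost every $x_0$ whose trajectory is unbounded,*

$$\lim_{t\to\infty}t\lambda_1(t)\ge\frac{1-2\beta}{d}>0.$$

*In particular $f''(x(t))$ is positive definite for large $t$.*

The theorem follows at once from the next two claims.

**Claim 4.2.** *Along every unbounded trajectory, one of $\ell_1,\ell_2$ equals $1-\beta$.*

*Proof.* Choose $i$ such that $v=\langle e_i,\dot x\rangle$ satisfies $|v|\ge\|\dot x\|/\sqrt2$ for large $t$. Since $\dot x$ solves (3.1),

$$\dot v=-\lambda_iv+\langle\dot e_i,\dot x\rangle=-\lambda_iv+o(|v|/t).$$

By (H3) and Proposition 2.5, $t\dot v/v\to\beta-1$. □

**Claim 4.3.** *Along almost every unbounded trajectory, $\ell_1+\ell_2\ge1-\beta+(1-2\beta)/d$.*

*Proof.* Suppose that the inequality fails for $x_0$. By Proposition 2.5 there are $c\in K(f)$, an integer $R\geq1$, and rational numbers $a,b>0$ and $l$ with $1-l>a-b/d$, such that $\|x_0\|\le R$, $\|f'(x_0)\|\ge1/R$, and

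$$\|x(t)\|\le t^a,\qquad|f(x(t))-c|\le t^{-b},\qquad t\,\Delta f(x(t))\le l\qquad(t\ge R).$$

For each of the countably many choices of constants, these conditions on $x_0$ define a compact set $P$. It suffices to show that its area $|P|$ is zero.

By Liouville's formula, $|\varphi_t(P)|\ge C_1t^{-l}|P|$ for $t\ge R$, with $C_1>0$. For $R\le T\le t\le2T$, the set $\varphi_t(P)$ lies in

$$\Omega_T=\{\|x\|\le(2T)^a,\ |f-c|\le T^{-b}\}.$$

After a rotation, $f$ has degree $d$ in the second variable, with constant leading coefficient. For each value of the first variable, $|f-c|\le T^{-b}$ then forces the second to lie within $O(T^{-b/d})$ of one of the $d$ complex roots of $f-c$. Hence $|\Omega_T|=O(T^{a-b/d})$.

Every orbit spends a total time at most $C_2$ in $P$. Indeed, $f$ is monotone along the orbit, is bounded on $P$, and decreases there with speed at least $R^{-2}$. By Fubini's theorem,

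$$C_1|P|\int_T^{2T}t^{-l}\,dt\le\int_T^{2T}|\varphi_t(P)|\,dt\le C_2|\Omega_T|.$$

Thus $|P|\,T^{1-l}=O(T^{a-b/d})$, which forces $|P|=0$. □

## 5. Remarks

**Remark 5.1.** For $n\ge3$, the threshold $-\beta$ and the constant $\frac12$ are optimal, and Theorem 4.1 has no analogue. Let $j\ge1$ and

$$f(y,z)=(\|y\|^2z^{2j}-1)^2+z^2,\qquad(y,z)\in\mathbb R^{n-1}\times\mathbb R.$$

Put $s=\|y\|^2$ and $v=sz^{2j}$. Along trajectories,

$$\dot s=-8v(v-1),\qquad\frac d{dt}(js-z^2)=4z^2.$$

On the nonempty open set $\{f<1\}$ we have $0<v<2$ and $0<|z|<1$, so this set contains no critical point. A trajectory starting there therefore has $s\to\infty$ and $z\to0$, and $v$ tends to a limit in $(0,2)$. Since $s=o(t)$, the first equation shows that this limit is $1$. Thus $z^2\sim s^{-1/j}$, and the second equation gives

$$\beta=\frac j{2j+2}.$$

Every nonzero vector $(\omega,0)$ with $\omega\perp y$ is an eigenvector of $f''$, with eigenvalue $4(v-1)z^{2j}=-\dot s/(2s)\sim-\beta/t$. So $\ell_1\le-\beta$ on an open set, and $\beta\to\frac12$ as $j\to\infty$.

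**Remark 5.2.** The dimension $n-k$ in Theorem 3.1 is attained by the stable manifold of a nondegenerate critical point of index $k$. For $n\ge k+2$ it is also attained by unbounded trajectories. Take

$$f=(x_1x_2-1)^2+x_1^2+\sum_{i=3}^{k+2}(x_i^2-1)^2.$$

The points with $(x_1x_2-1)^2+x_1^2<1$ and $x_3=\dots=x_{k+2}=0$ have unbounded trajectories, along which $k$ eigenvalues equal $-4$.

**Remark 5.3.** Even the qualitative condition (1.1) can fail on an open set of trajectories of a real analytic function bounded from below. The mechanism is the classical rotating saddle. Let $R_\phi$ be the plane rotation by the angle $\phi$, let $J=R_{\pi/2}$ and $A=\operatorname{diag}(3,-1)$, and put

$$f(u,y)=e^{-u}+\tfrac12\langle R_{2e^u}AR_{-2e^u}\,y,y\rangle+\|y\|^4,\qquad(u,y)\in\mathbb R\times\mathbb R^2.$$

Then $f\ge-\frac1{16}$. Set $v=e^u$ and $\zeta=vR_{-2v}y$. For $v\ge1$ and $\|\zeta\|\le1$, the gradient flow reads

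$$\dot v=1+O(\|\zeta\|^2),\qquad\dot\zeta=-(A+2J)\zeta+O(\|\zeta\|^3+\|\zeta\|/v).$$

The matrix $A+2J$ has trace $2$ and determinant $1$, so both of its eigenvalues equal $1$. A quadratic Lyapunov function shows that, if $v(0)$ is large and $\zeta(0)$ is small, then $\zeta\to0$ exponentially and $v\sim t$. Along this open set of trajectories $f'\to0$, while the least eigenvalue of $f''$ is at most $-1+o(1)$.

**Remark 5.4.** Our results concern the continuous flow and are asymptotic. They do not bound the time after which the inequalities hold.

## References

[1] J. M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, *Trans. Amer. Math. Soc.* **303** (1987), 517–527.

[2] D. D'Acunto and V. Grandjean, On gradient at infinity of semialgebraic functions, *Ann. Polon. Math.* **87** (2005), 39–49.

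[3] D. D'Acunto and K. Kurdyka, Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials, *Ann. Polon. Math.* **87** (2005), 51–61.

[4] T. Do, A. Jentzen and B. Kuckuck, On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials, arXiv:2610.29211 (2026).

[5] I. Ekeland, Nonconvex minimization problems, *Bull. Amer. Math. Soc.* **1** (1979), 443–474.

[6] V. Grandjean, On the limit set at infinity of a gradient trajectory of a semialgebraic function, *J. Differential Equations* **233** (2007), 22–41.

[7] C. Josz and X. Li, Certifying the absence of spurious local minima at infinity, *SIAM J. Optim.* **33** (2023), 1416–1439.

[8] K. Kurdyka, On a subanalytic stratification satisfying a Whitney property with exponent 1, *Lecture Notes in Math.* **1524**, Springer, 1992, 316–322.

[9] K. Kurdyka, P. Orro and S. Simon, Semialgebraic Sard theorem for generalized critical values, *J. Differential Geom.* **56** (2000), 67–92.

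[10] K. Kurdyka and A. Parusiński, Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture, *Adv. Stud. Pure Math.* **43** (2006), 137–177.

[11] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, Gradient descent only converges to minimizers, *Proc. Conference on Learning Theory* (2016), 1246–1257.

[12] S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, *Seminari di Geometria 1982–1983*, Univ. Bologna, 1984, 115–117.

[13] R. Mañé, A proof of Pesin's formula, *Ergodic Theory Dynam. Systems* **1** (1981), 95–102.

[14] I. Panageas and G. Piliouras, Gradient descent only converges to minimizers: non-isolated critical points and invariant regions, *Proc. Innovations in Theoretical Computer Science* (2017).

[15] M. Rosenlicht, Hardy fields, *J. Math. Anal. Appl.* **93** (1983), 297–311.

[16] Nguyen Thi Thao, Remarks on Ekeland's variational principle for polynomial functions, *Acta Math. Vietnam.* **37** (2012), 231–242.

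[17] *Non-oscillation of real analytic gradient trajectories*, preprint, arXiv:2612.21513 (2026).

[18] *Non-oscillation of gradient trajectories for definable potentials*, preprint, arXiv:2612.33902 (2026).
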